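# Dimension-free and finite-particle rates for the Sinkhorn divergence gradient flow toward Gaussian measures on Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the Wasserstein gradient flow of the Sinkhorn divergence $S_\epsilon$ approaches a Gaussian target $\nu$ from an arbitrary initial measure $\mu_0$ of finite relative entropy. On every separable Hilbert space and for every $\epsilon>0$,
$$S_\epsilon(\mu_t,\nu)\le\frac{5\epsilon\,\mathrm{KL}(\mu_0\|\nu)+25\,S_\epsilon(\mu_0,\nu)}{t}.$$
The constants do not depend on the dimension, the covariance or the regularization. A refined form of this bound is optimal up to a universal factor. For the $N$-particle system on $\mathbb R^d$, the same bound holds in expectation, uniformly in time, with an additional error $O((\log N)^{1+d/2}/N)$. We also prove a polynomial iteration bound for particle gradient descent, and show that every local minimizer of the nonconvex particle loss has value $O((\log N)^{1+d/2}/N)$. The proofs rest on an exact formula for the dissipation of relative entropy and a functional inequality for $S_\epsilon$ with universal constants.

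## 1 Introduction

The Sinkhorn divergence [11, 10] is a debiased form of entropic optimal transport and a standard loss for fitting probability distributions. Moving particles along its gradient was proposed as a nonparametric fitting method in [10]. The same dynamics now drives the training of one-step generative models [15, 13]. The loss is not convex in the particle positions, and it has stationary points far from the target. This work asks how much time, and how many particles, are needed to make it small.

Carlier, Chizat and Laborde [5] constructed the flow on compact domains and raised the question of its long-time behavior. The closest work to ours is that of Hardion and Lacombe [14], where the initial measure and the target are *both Gaussian* on $\mathbb R^d$. They prove convergence from nonsingular initial covariances. They obtain rates when the two covariances *commute*, and these rates are exponential when the supports agree. Beyond the commuting case their evidence for rates is numerical. Kim et al. [17] prove convergence of a related flow, assuming that the Sinkhorn velocity stays close to the unregularized one along the trajectory. See also [13] for well-posedness with compactly supported data and [9] for long-time error bounds.

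**Infinite-dimensional setting.** We keep the target Gaussian and remove all structural assumptions on the initial measure. Our constants are universal, so the result covers laws of Gaussian processes. For example, the target can be Wiener measure on $L^2[0,1]$ and the initial measure the law of a Brownian motion with a bounded nonlinear drift.

**Finite-particle setting.** Comparing the particle system with its mean-field limit by Gronwall's inequality loses a factor exponential in time. Combined with a $1/t$ rate, this gives only an error of order $1/\log N$. We analyze the particles directly and obtain $1/N$ up to logarithms.

**Contributions of this work.**

1. We construct the flow from every initial measure with finite second moment on a Hilbert space.
2. We prove an $O(1/t)$ rate with universal constants, together with a matching lower bound.
3. We prove uniform-in-time guarantees for $N$ particles, in continuous and discrete time.
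4. We show that all local minimizers of the particle loss are nearly optimal.

To our knowledge, these are the first unconditional rates of convergence to the target at fixed $\epsilon$ from general initial measures, and the first polynomial finite-particle guarantees for this dynamics.

*Remark 1.* The target is Gaussian throughout, and transport plans are computed exactly. The constant in the finite-particle error is exponential in $d$, although the power of $N$ does not depend on $d$.

## 2 Background

Let $\mathcal H$ be a real separable Hilbert space, possibly finite-dimensional. Let $\mathcal P_2(\mathcal H)$ be the set of probability measures with $m_2(\mu)=\int|x|^2d\mu<\infty$, equipped with the Wasserstein distance $W_2$. Define
$$\mathrm{OT}_\epsilon(\mu,\mu')=\inf_{\pi\in\Pi(\mu,\mu')}\int|x-y|^2d\pi+\epsilon\,\mathrm{KL}(\pi\|\mu\otimes\mu'),$$
$$S_\epsilon(\mu,\mu')=\mathrm{OT}_\epsilon(\mu,\mu')-\tfrac12\mathrm{OT}_\epsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\epsilon(\mu',\mu'),$$
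where $\Pi$ denotes the set of couplings.

The target is $\nu=\mathcal N(0,C)$, with $C$ trace class and $\ker C=\{0\}$. A nonzero mean is removed by translation. If $C$ is singular, a measure of finite relative entropy lives on the closure of its range, which can be taken as $\mathcal H$. We write
$$\kappa=\frac{2\|C\|}{\epsilon},\qquad\theta=\min\{1,\kappa\}.$$

**Particle system.** For $x=(x_1,\dots,x_N)\in(\mathbb R^d)^N$, let $\mu_x=\frac1N\sum_i\delta_{x_i}$. The particles follow
$$\dot x_i=v_i(x):=-\frac N2\nabla_{x_i}S_\epsilon(\mu_x,\nu)=T_i^1-T_i^0.\tag{1}$$
Here $T_i^1$ and $T_i^0$ are the conditional means, given $x_i$, of the optimal entropic plans from $\mu_x$ to $\nu$ and from $\mu_x$ to itself (Lemma 1).

**Gradient flow.** A continuous curve $(\mu_t)_{t\ge0}$ in $\mathcal P_2(\mathcal H)$ is a *gradient flow* of $\frac12S_\epsilon(\cdot,\nu)$ if, for all $0\le s<t$ and $\mu'\in\mathcal P_2(\mathcal H)$,
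$$e^{-\kappa(t-s)}W_2^2(\mu_t,\mu')-W_2^2(\mu_s,\mu')\le\frac{1-e^{-\kappa(t-s)}}{\kappa}\big[S_\epsilon(\mu',\nu)-S_\epsilon(\mu_t,\nu)\big].\tag{2}$$
This is the integrated form of the evolution variational inequality of [1]. It has at most one solution for each initial measure [22, Section 3].

## 3 From Gaussian to arbitrary initial measures

Between Gaussian measures, $S_\epsilon$ has a closed form [16, 19, 21], and the flow reduces to equations for the mean and covariance [14]. The general case differs in three ways.

1. The loss cannot be bounded by its gradient, because $\delta_0$ is stationary. We instead differentiate $\mathrm{KL}(\mu_t\|\nu)$ along the flow, in the spirit of the flow interchange method [20], and show that its dissipation controls $S_\epsilon$. For this we represent the self-transport plan by a unit vector in the feature space of the Gaussian kernel, a device from [10, 18].

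2. An empirical measure has infinite relative entropy. We therefore use the entropy of the joint law of the particles, as Banerjee, Balasubramanian and Ghosal [3] do for Stein variational gradient descent. The resulting self-interaction terms involve the derivative of the dual potentials, which we must control without a spectral gap.

3. The derivative of the entropy contains $C^{-1}$, which is unbounded when $\dim\mathcal H=\infty$. In our dissipation formula, the unbounded coefficients multiply only nonnegative terms.

## 4 Main Results

**Theorem 1 (Well-posedness).** *Every $\mu_0\in\mathcal P_2(\mathcal H)$ is the initial value of a unique gradient flow. For empirical measures on $\mathbb R^d$ it is given by (1). Any two flows satisfy*
$$W_2(\mu_t,\mu_t')\le e^{\kappa t}W_2(\mu_0,\mu_0').$$

**Theorem 2 (Dimension-free rate).** *If $\mathrm{KL}(\mu_0\|\nu)<\infty$, then for all $t>0$,*
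$$S_\epsilon(\mu_t,\nu)\le\frac{5\theta}{t}\Big[\epsilon\,\mathrm{KL}(\mu_0\|\nu)+5S_\epsilon(\mu_0,\nu)\Big].$$

The next result shows that only the numerical constant can be improved. Its second part shows that the exponent of $t$ cannot be improved even for smooth initial densities that are uniformly comparable to the target.

**Theorem 3 (Optimality).** *Let $\mathcal H=\mathbb R$, with arbitrary $C,\epsilon>0$.*

1. *Taking the supremum over $\mu_0\ne\nu$ of finite relative entropy,*
$$\liminf_{t\to\infty}\ \sup_{\mu_0}\ \frac{t\,S_\epsilon(\mu_t,\nu)}{\epsilon\,\mathrm{KL}(\mu_0\|\nu)+5S_\epsilon(\mu_0,\nu)}\ge\frac\theta{16}.$$
2. *For the initial measures $\mu_0^\omega(dx)=(1+\frac12\sin\omega x)\,\nu(dx)$,*
$$\limsup_{t\to\infty}\ t(\log t)^3\sup_{\omega>0}S_\epsilon(\mu_t^\omega,\nu)\ge\frac{\theta\epsilon}{1200}.$$

**Finitely many particles.** Let $\mathcal H=\mathbb R^d$ and set
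$$\ell=d+\log N,\qquad\Gamma=\Big(200(1+\kappa)^2\sqrt{\ell/d}\Big)^d,\qquad\Delta_N=55\,(\epsilon+2\|C\|)\,\frac{\ell\,\Gamma}{N}.$$
For fixed $d,C,\epsilon$, we have $\Delta_N=O((\log N)^{1+d/2}/N)$. In the next two theorems the particles are initially independent with law $\mu_0$, where $\mathrm{KL}(\mu_0\|\nu)<\infty$. Their expected initial loss is denoted by $\bar S_0$. The independent coupling gives $\bar S_0\le m_2(\mu_0)+\operatorname{Tr}C$.

**Theorem 4 (Uniform-in-time particle rate).** *For all $N\ge1$ and $t>0$, the solution of (1) satisfies*
$$\mathbb E\,S_\epsilon(\mu_{x(t)},\nu)\le\frac{5\theta}{t}\Big[\epsilon\,\mathrm{KL}(\mu_0\|\nu)+5\bar S_0\Big]+\Delta_N.$$

**Theorem 5 (Particle gradient descent).** *Let $L=\kappa+9\ell$ and $0<\eta\le\min\{1/(2L),\,4\lambda_{\min}(C)/\epsilon\}$. For all $n\ge1$, the iterates $x^{n+1}=x^n+\eta v(x^n)$ satisfy*
$$\mathbb E\,S_\epsilon(\mu_{x^n},\nu)\le\frac{5\theta}{n\eta}\Big[\epsilon\,\mathrm{KL}(\mu_0\|\nu)+8\bar S_0\Big]+\Delta_N+5\epsilon\eta dL^2.$$

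For fixed $d,C,\epsilon,\mu_0$, expected loss $\delta$ is therefore reached with $\tilde O(\delta^{-1})$ particles and $\tilde O(\delta^{-2})$ steps.

**Theorem 6 (Local minimizers).** *Suppose that the gradient of $x\mapsto S_\epsilon(\mu_x,\nu)$ vanishes at $x$ and that its Hessian there has nonnegative trace. Then $S_\epsilon(\mu_x,\nu)\le\Delta_N$. In particular, this holds at every local minimizer.*

The second-order condition is needed, since $x=0$ is stationary for every $N$.

## 5 The particle loss and its gradient flow

In this section we compute the derivatives of the particle loss and prove Theorem 1.

**Normalization.** From now on we rescale space by $\sqrt{2/\epsilon}$, which changes neither time nor relative entropy. The target becomes $\nu=\mathcal N(0,\Sigma)$, with $\Sigma=2C/\epsilon$ and $\|\Sigma\|=\kappa$. Expanding $|x-y|^2$ shows that the original $S_\epsilon$ equals $\epsilon F$, where
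$$F(\mu)=\tfrac12\Phi(\mu,\mu)+\tfrac12\Phi(\nu,\nu)-\Phi(\mu,\nu),$$
$$\Phi(\mu,\mu')=\sup_{\pi\in\Pi(\mu,\mu')}\int\langle x,y\rangle d\pi-\mathrm{KL}(\pi\|\mu\otimes\mu').$$
The velocity is $v=-N\nabla_xF(\mu_x)$.

Suppose a coupling $\pi$ has density $e^{\langle x,y\rangle-f(x)-f'(y)}$ with $f,f'$ integrable. Then the objective at any coupling $\pi'$ equals $\int f\,d\mu+\int f'd\mu'-\mathrm{KL}(\pi'\|\pi)$. Hence $\pi$ is optimal and $\Phi(\mu,\mu')=\int f\,d\mu+\int f'd\mu'$.

**Self-transport of the target.** Unless stated otherwise, we work on $\mathbb R^d$ with $\Sigma=\operatorname{diag}(\sigma_a)$. Define $r_a\in(0,1)$ by $\sigma_a=r_a/(1-r_a^2)$, and put $R=\operatorname{diag}(r_a)$ and $r=\max_ar_a$. Then
$$\theta/2\le r\le\theta,\qquad(1-r)^{-1}\le1+2\kappa.\tag{3}$$
The optimal plan from $\nu$ to itself is the Gaussian coupling with correlations $r_a$ ([16, 19], and [21, Theorem 3] on Hilbert space). Explicitly, its conditional laws are
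$$k_x=\mathcal N(Rx,R)=e^{\langle x,y\rangle-u_*(x)-u_*(y)}\nu(dy),\qquad u_*(x)=\tfrac12\langle x,Rx\rangle+\tfrac14\log\det(I-R^2).$$
Write $\pi_\mu^*=\mu(dx)k_x(dy)$, and let $\mu k$ be its second marginal. Then $\Phi(\nu,\nu)=2\int u_*d\nu$. Substituting the density of $\pi^*_\mu$ in the definition of $\Phi(\mu,\nu)$ gives, for every $\mu\in\mathcal P_2(\mathbb R^d)$,
$$F(\mu)=A+B,\qquad A=\tfrac12\Phi(\mu,\mu)-\int u_*d\mu,\qquad B=\inf_{\pi\in\Pi(\mu,\nu)}\mathrm{KL}(\pi\|\pi^*_\mu).\tag{4}$$

**The two plans of a configuration.** Define
$$G_1(x)=\min_{b\in\mathbb R^N}\ \sum_ib_i+N\int\log\Big(\frac1N\sum_je^{\langle x_j,y\rangle-b_j}\Big)d\nu(y),$$
$$G_0(x)=\min_{c\in\mathbb R^N}\ \sum_ic_i+\frac1{2N}\sum_{i,j}e^{\langle x_i,x_j\rangle-c_i-c_j}-\frac N2.$$
The first objective is invariant under adding a constant to $b$, so we impose $\sum_i b_i=0$. Both objectives are then coercive with positive definite Hessians. By the implicit function theorem, their minimizers are smooth in $x$. At the minimizers, put
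$$u(y)=\log\Big(\frac1N\sum_je^{\langle x_j,y\rangle-b_j}\Big),\qquad p_i(y)=\frac{e^{\langle x_i,y\rangle-b_i-u(y)}}N,\qquad P_{ij}=\frac{e^{\langle x_i,x_j\rangle-c_i-c_j}}N.$$

The optimality conditions say that $\int p_i\,d\nu=1/N$ and that the symmetric matrix $P$ is doubly stochastic. In particular $\|P\|\le1$. Let $(J,Y)$ have law $p_i(y)\nu(dy)$, let $(J,J')$ have law $P_{ij}/N$, and set $X=x_J$ and $X'=x_{J'}$. Then $(X,Y)$ and $(X,X')$ are the optimal plans, and
$$G_1=N\Phi(\mu_x,\nu),\qquad G_0=\sum_ic_i=\frac N2\Phi(\mu_x,\mu_x).$$
Let $T_i^1,V_i^1$ be the mean and covariance of $Y$ given $J=i$. Let $T_i^0,V_i^0$ be those of $X'$ given $J=i$.

We have $P_{ij}=\alpha_i\alpha_je^{-|x_i-x_j|^2/2}$ with $\alpha_i=N^{-1/2}e^{|x_i|^2/2-c_i}$. In $L^2(\mathbb R^d)$, define
$$\varphi_i(z)=\alpha_i(2/\pi)^{d/4}e^{-|z-x_i|^2},\qquad\psi=N^{-1/2}\sum_i\varphi_i.$$
The product $\varphi_i\varphi_j$ is $P_{ij}$ times the density of $\mathcal N(\frac{x_i+x_j}2,\frac14I)$. Therefore
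$$\langle\varphi_i,\varphi_j\rangle=P_{ij},\qquad\langle\varphi_i,\psi\rangle=N^{-1/2},\qquad\|\psi\|=1.\tag{5}$$
In particular $P$ is positive semidefinite.

**Lemma 1.** *We have $\nabla_{x_i}G_1=T_i^1$ and $\nabla_{x_i}G_0=T_i^0$. For $\xi\in(\mathbb R^d)^N$,*
$$\nabla^2G_1[\xi,\xi]=N\min_{b'\in\mathbb R^N}\mathbb E\operatorname{Var}\big(\langle\xi_J,Y\rangle-b'_J\,\big|\,Y\big),\tag{6}$$
$$\nabla^2G_0[\xi,\xi]=\min_{c'\in\mathbb R^N}\sum_{i,j}P_{ij}\Big[\tfrac12\big(\langle\xi_i,x_j\rangle+\langle x_i,\xi_j\rangle-c'_i-c'_j\big)^2+\langle\xi_i,\xi_j\rangle\Big].\tag{7}$$

*Proof.* The gradient of a partial minimum is the $x$-gradient of the objective at the minimizer. Its Hessian is the Schur complement, that is, the joint Hessian minimized over variations of the inner variable. Differentiating the two objectives gives the formulas. ∎

**Lemma 2.** *Let $\Lambda(z)=\log\int e^{\langle z,y\rangle-u(y)}d\nu(y)$ and $q_z(y)=e^{\langle z,y\rangle-u(y)-\Lambda(z)}$, so that $q_{x_i}=Np_i$. For all $i$ and $z$,*
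$$V_i^1\preceq\kappa I,\qquad\int e^{|y-\nabla\Lambda(z)|^2/(4\kappa)}q_z(y)\,d\nu(y)\le2^{d/2},\tag{8}$$
$$|x_i-T_i^0|^2\le\sum_jP_{ij}|x_i-x_j|^2\le4\ell.\tag{9}$$
*Moreover, $0\preceq\nabla^2G_1\preceq\kappa I$ and $0\preceq\nabla^2G_0\preceq9\ell I$.*

*Proof.* Since $u$ is convex, Lemma 7(iii) gives $\nabla^2\Lambda(z)=\operatorname{Cov}(q_z\nu)\preceq\kappa I$ for every $z$. This use of the Brascamp–Lieb inequality follows [7]. Taylor's formula for $\Lambda$ and Lemma 8 now give (8).

For (9) we use a shift argument familiar from lattice Gaussians [2]. For $z\in\mathbb R^d$,
$$\mathbb E\,e^{\langle z,X-X'\rangle}=\frac{e^{|z|^2/2}}N\sum_{i,j}\alpha_i\alpha_je^{-|x_i-x_j-z|^2/2}=e^{|z|^2/2}\langle\psi,\psi(\cdot-z)\rangle\le e^{|z|^2/2}.$$
By Lemma 8, $\sum_{i,j}P_{ij}e^{|x_i-x_j|^2/4}\le N2^{d/2}\le e^\ell$. Jensen's inequality in row $i$ gives (9).

Taking $b_i'=\langle\xi_i,T_i^1\rangle$ in (6) gives $\nabla^2G_1[\xi,\xi]\le\sum_i\langle\xi_i,V_i^1\xi_i\rangle\le\kappa|\xi|^2$. Taking $c_i'=\langle\xi_i,x_i\rangle$ in (7) gives
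$$\nabla^2G_0[\xi,\xi]\le\sum_{i,j}P_{ij}(|\xi_i|^2+|\xi_j|^2)|x_i-x_j|^2+|\xi|^2\le9\ell|\xi|^2.$$

Convexity of $G_1$ is clear from (6). For every doubly stochastic $Q$,
$$\tfrac12\sum_{i,j}Q_{ij}\big[\langle x_i,x_j\rangle-\log(NQ_{ij})\big]=G_0(x)-\tfrac12\sum_{i,j}Q_{ij}\log\frac{Q_{ij}}{P_{ij}}\le G_0(x),$$
with equality at $Q=P$. Thus $G_0$ is the supremum of the left side over symmetric positive semidefinite doubly stochastic $Q$. Each of these functions of $x$ is convex, so $G_0$ is convex. ∎

*Proof* (**of Theorem 1**). On $\mathbb R^d$, Lemma 2 shows that $v=\nabla G_1-\nabla G_0$ is globally Lipschitz and that $E(x)=NF(\mu_x)$ satisfies $\nabla^2E\succeq-\kappa I$. Hence (1) has global solutions, and $|x(t)-x'(t)|\le e^{\kappa t}|x(0)-x'(0)|$. For every configuration $y$,
$$\frac{d}{dt}E(x)=-|v|^2,\qquad\frac d{dt}|x-y|^2\le\kappa|x-y|^2+2E(y)-2E(x).\tag{10}$$

On a general $\mathcal H$, let $\mathcal H_d$ be spanned by the first $d$ eigenvectors of $\Sigma$, and let $\nu_d$ be the projection of $\nu$ onto it. If $\mu$ is supported on $\mathcal H_d$, then $\Phi(\mu,\nu)=\Phi(\mu,\nu_d)$. Indeed, projecting $Y$ cannot increase mutual information, and appending an independent Gaussian tail leaves it unchanged. Writing $F_d$ for the functional with target $\nu_d$, we obtain
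$$F(\mu)=F_d(\mu)+\tfrac12\big[\Phi(\nu,\nu)-\Phi(\nu_d,\nu_d)\big].\tag{11}$$

The dynamics (1) commutes with permutations, with repeating all particles equally often, and with the inclusions $\mathcal H_d\subset\mathcal H_{d+1}$. It thus defines a flow on the uniform empirical measures supported in $\bigcup_d\mathcal H_d$, which are dense in $\mathcal P_2(\mathcal H)$.

Any two such measures can be written with the same $N$ and $d$ and matched optimally by a permutation. This gives the stability estimate. Integrating (10), with the matching chosen at time $s$, gives (2). By Cauchy–Schwarz it also gives
$$W_2^2(\mu_s,\mu_t)\le(t-s)\big[F(\mu_s)-F(\mu_t)\big].\tag{12}$$
By stability, the flow extends to $\mathcal P_2(\mathcal H)$, with convergence locally uniform in time; see [6] for the general theory of such extensions. Since $F$ is continuous (Lemma 9), both (2) and (12) pass to the limit. ∎

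## 6 A functional inequality for the Sinkhorn divergence

In this section we bound $F(\mu_x)$ by two quantities that will appear in the dissipation of entropy. Fix $x$ and write $\mu=\mu_x$. For $\xi\in(\mathbb R^d)^N$, let $\|\xi\|_N^2=\frac1N\sum_i|\xi_i|^2$, with associated inner product $\langle\cdot,\cdot\rangle_N$.

Let $\rho=\psi^2dz$ and $\rho_*=\mathcal N(0,\frac14(I+R)(I-R)^{-1})$. Write $\rho_*=\psi_*^2dz$ with $\psi_*>0$, and put $g=\psi/\psi_*$. The function $g$ is a positive finite sum of Gaussian functions. Define
$$D_a=\Big(\frac{1+r_a}2\Big)^2\int(\partial_a\log g)^2d\rho,\qquad\mathcal D=\sum_aD_a,\qquad\mathcal U=\int|\nabla u(y)-Ry|^2d\nu(y).$$
Let $Z=\frac12(X+X'+Z_0)$, with $Z_0$ an independent standard Gaussian vector. Then $(J,J',Z)$ has density $\varphi_i(z)\varphi_j(z)/N$. Consequently $(J,Z)$ has density $N^{-1/2}\varphi_i(z)\psi(z)$, and $Z\sim\rho$.

**Lemma 3.** *Let $w_i=T_i^0-Rx_i$. Then*
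$$D_a=(1+r_a^2)\,\mathbb E[X_aX_a']-2r_a\mathbb E[X_a^2]+r_a^2,\qquad\|w\|_N^2\le\mathcal D.$$

*Proof.* We have $D_a=\|h_a\|^2$, where
$$h_a=\frac{1+r_a}2\,\psi\,\partial_a\log g=N^{-1/2}\sum_j\big[(1+r_a)x_{ja}-2r_az_a\big]\varphi_j.$$
Expanding the square and substituting $2Z=X+X'+Z_0$ gives
$$D_a=\mathbb E\big[(X_a-r_aX_a'-r_aZ_{0a})(X_a'-r_aX_a-r_aZ_{0a})\big],$$
which is the first claim. Similarly,
$$\langle h_a,\varphi_i\rangle=N^{-1/2}\sum_jP_{ij}(x_{ja}-r_ax_{ia})=N^{-1/2}w_{ia}.$$
The Gram matrix $P$ of the $\varphi_i$ has norm at most one, so $\sum_i\langle h_a,\varphi_i\rangle^2\le\|h_a\|^2$. Summing over $a$ gives the second claim. ∎

**Proposition 1.** *For every configuration,*
$$\mathrm{KL}(\nu\|\mu k)\le F(\mu)\le\tfrac52\mathcal D+r\,\mathcal U.$$

*Proof.* We estimate the two terms in (4).

(i) *The term $A$.* A Gaussian integral gives $\langle\varphi_i,\psi_*\rangle=\alpha_ie^{u_*(x_i)-|x_i|^2/2}=N^{-1/2}e^{u_*(x_i)-c_i}$. Hence $\mathbb E[1/g(Z)\mid J=i]=e^{u_*(x_i)-c_i}$, and
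$$A=\frac1N\sum_i\big(c_i-u_*(x_i)\big)=-\mathbb E\log\mathbb E[1/g(Z)\mid J].$$
Applying Jensen's inequality to the outer expectation, and then to the inner one, yields
$$0\le-\log\langle\psi,\psi_*\rangle\le A\le\mathbb E\log g(Z)=\tfrac12\mathrm{KL}(\rho\|\rho_*).\tag{13}$$

(ii) *The term $B$.* Passing to second marginals gives $B\ge\mathrm{KL}(\nu\|\mu k)$. With (13), this proves the lower bound.

The infimum defining $B$ is attained by $(X,Y)$. Given $J=i$, the density of $Y$ with respect to $k_{x_i}$ is proportional to $e^{u_*-u}$. Apply Lemma 7(i) for each $i$ and average. Since $R\preceq rI\preceq I$,
$$W_2^2(\nu,\mu k)\le2B\le r\,\mathcal U.\tag{14}$$

(iii) *A transport estimate for $\rho$.* Introduce the kernels
$$k'_y=\mathcal N\big(\tfrac12(I+R)y,\,V\big),\qquad k''_z=\mathcal N\big(2R(I+R)^{-1}z,\ R(I+R)^{-1}\big),\qquad V=\tfrac14(I+R).$$
Comparing means and covariances shows that $k'$ followed by $k''$ is $k$, and that
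$$\nu(dy)\,k'_y(dz)=\rho_*(dz)\,k''_z(dy).\tag{15}$$

Given $J=i$, the density of $Z$ with respect to $k'_{x_i}$ is proportional to $g$. By Lemma 7(i), $Z$ can be coupled with $\tilde Z\sim\mu k'$ so that
$$\mathbb E|V^{-1/2}(Z-\tilde Z)|^2\le\int|V^{1/2}\nabla\log g|^2d\rho=\sum_a\frac{D_a}{1+r_a}\le\mathcal D.\tag{16}$$
Pass $Z$ and $\tilde Z$ through $k''$ with the same noise, and put $\lambda=\rho k''$. Since $\big(\frac{2r_a}{1+r_a}\big)^2V_{aa}=\frac{r_a^2}{1+r_a}\le\frac12$, we get $W_2^2(\lambda,\mu k)\le\mathcal D/2$. With (14),
$$W_2(\lambda,\nu)\le\sqrt{\mathcal D/2}+\sqrt{r\,\mathcal U}.\tag{17}$$

(iv) *The entropy of $\rho$.* By (15), $\lambda$ has density $f(y)=\int g^2dk'_y$ with respect to $\nu$. Under $\rho(dz)k''_z(dy)$, the conditional law of $z$ given $y$ is $g^2k'_y/f(y)$. The chain rule for relative entropy, Lemma 7(i) and the computation in (16) give
$$\mathrm{KL}(\rho\|\rho_*)\le\mathrm{KL}(\lambda\|\nu)+\tfrac12\int|V^{1/2}\nabla\log g^2|^2d\rho\le\mathrm{KL}(\lambda\|\nu)+2\mathcal D.$$

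Next, $\nabla f(y)=(I+R)\int g^2\,\nabla\log g\,dk'_y$. By Cauchy–Schwarz,
$$\int|\nabla\log f|^2d\lambda\le\int|(I+R)\nabla\log g|^2d\rho=4\mathcal D.$$
Lemma 7(ii) and (17) now give
$$\mathrm{KL}(\lambda\|\nu)\le2\sqrt{\mathcal D}\Big(\sqrt{\mathcal D/2}+\sqrt{r\,\mathcal U}\Big)\le(1+\sqrt2)\mathcal D+r\,\mathcal U.$$
Combining these bounds with (13) and (14) yields $F\le\frac{3+\sqrt2}2\mathcal D+r\,\mathcal U$. ∎

By density and continuity, Proposition 1 also shows that $F\ge0$ on $\mathcal P_2(\mathbb R^d)$.

## 7 Dissipation of relative entropy

In this section we bound from below the rate, per particle, at which the joint law loses relative entropy. This rate is the expectation of
$$\mathcal Q(x)=\frac1N\sum_i\Big[\operatorname{div}_{x_i}v_i(x)-\langle\Sigma^{-1}x_i,v_i(x)\rangle\Big].$$
Since $v=\nabla G_1-\nabla G_0$, we can write $\mathcal Q=\mathcal G-(\mathcal E_0+\mathcal E_1)/N$, where
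$$\mathcal G=\frac1N\sum_i\Big[\operatorname{Tr}V_i^1-\operatorname{Tr}V_i^0-\langle\Sigma^{-1}x_i,v_i\rangle\Big],$$
$$\mathcal E_0=\operatorname{Tr}\nabla^2G_0-\sum_i\operatorname{Tr}V_i^0,\qquad\mathcal E_1=\sum_i\operatorname{Tr}V_i^1-\operatorname{Tr}\nabla^2G_1.$$
The term $\mathcal G$ is the mean-field contribution. The terms $\mathcal E_0,\mathcal E_1$ measure the effect of each particle on the field that moves it.

**Lemma 4 (Dissipation formula).**
$$\mathcal G=\sum_a\frac{D_a}{r_a}+\mathcal U-\|v\|_N^2-2\langle v,w\rangle_N.$$

*Proof.* Fix a coordinate $a$. In this proof $X,X',Y,T^0,T^1,U$ denote the $a$-th coordinates of $X,X',Y,T_J^0,T_J^1,\nabla u(Y)$. Put
$$M=\mathbb EX^2,\qquad C_0=\mathbb E[XX']=\mathbb E[XT^0],\qquad C_1=\mathbb E[XY]=\mathbb E[XT^1].$$
The contribution of this coordinate to $\mathcal G$ is
$$\mathcal G_a=\sigma_a-\mathbb E(T^1)^2-M+\mathbb E(T^0)^2-(C_1-C_0)/\sigma_a.$$

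The functions $\nabla u$ and $\nabla^2u$ are the conditional mean and covariance of $x_J$ given the target point. Gaussian integration by parts therefore gives
$$C_1=\mathbb E[UY]=\sigma_a\int\partial_a^2u\,d\nu=\sigma_a(M-\mathbb EU^2).$$
We also have
$$\begin{aligned}\mathbb EU^2&=\mathbb E(U-r_aY)^2+2r_aC_1-r_a^2\sigma_a,\\ \mathbb E(T^m)^2&=\mathbb E(T^m-r_aX)^2+2r_aC_m-r_a^2M,\qquad m=0,1.\end{aligned}$$

Substitute these identities, and use $\sigma_a(1-r_a^2)=r_a$ and $\sigma_a^{-1}=r_a^{-1}-r_a$. The terms in $C_1$ cancel, leaving
$$\mathcal G_a=\big[(r_a^{-1}+r_a)C_0-2M+r_a\big]+\mathbb E(U-r_aY)^2+\mathbb E(T^0-r_aX)^2-\mathbb E(T^1-r_aX)^2.$$
The bracket is $D_a/r_a$ by Lemma 3. Sum over $a$ and use $T_i^1-Rx_i=v_i+w_i$. ∎

**Lemma 5.** *We have*
$$\mathcal E_0\le5\ell\sum_iP_{ii},\qquad\mathcal E_1\le2N\sum_i\int p_i(y)^2\big(|y-T_i^1|^2+\kappa\big)d\nu(y).$$

*Proof.* (i) In (7), let $\xi_i$ be the $a$-th basis vector and $c_i'=T_{ia}^0$, with all other entries zero. The resulting value is $(V_i^0)_{aa}+P_{ii}(x_{ia}-T_{ia}^0)^2+P_{ii}$. Summing over $i,a$ and using (9) gives $\mathcal E_0\le(4\ell+d)\sum_iP_{ii}$.

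(ii) We work in the space of square-integrable functions of $(J,Y)$. Let $\mathsf P$ be the orthogonal projection onto $L^2(J)+L^2(Y)$, and set
$$\zeta_{ia}=\sqrt N\,\mathbf 1_{\{J=i\}}(Y_a-T_{ia}^1),\qquad\bar\zeta_{ia}=\mathbb E[\zeta_{ia}\mid Y]=\sqrt N\,p_i(Y)(Y_a-T_{ia}^1).$$
The $\zeta_{ia}$ are orthogonal to $L^2(J)$. Their Gram matrix is block diagonal with blocks $V_i^1\preceq\kappa I$. By (6), the corresponding diagonal entry of $\nabla^2G_1$ is $\|\zeta_{ia}-\mathsf P\zeta_{ia}\|^2$. Thus
$$\mathcal E_1=\sum_{i,a}\|\mathsf P\zeta_{ia}\|^2.$$

Choose an orthonormal basis $(f_m)$ of $L^2(J)$ that diagonalizes the quadratic form $f\mapsto\|\mathbb E[f\mid Y]\|^2$. The functions $\bar f_m=\mathbb E[f_m\mid Y]$ are orthogonal, with squared norms $s_m\in[0,1]$, and
$$\chi:=\sum_ms_m=N\sum_i\int p_i^2\,d\nu.$$
The space $L^2(J)+L^2(Y)$ is the orthogonal sum of $L^2(Y)$ and the lines spanned by $f_m-\bar f_m$ for $s_m<1$. Here $\|f_m-\bar f_m\|^2=1-s_m$. There are three contributions to $\mathcal E_1$.

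- The space $L^2(Y)$ contributes $\sum_{i,a}\|\bar\zeta_{ia}\|^2$.
- We have $\langle\zeta_{ia},f_m-\bar f_m\rangle=-\langle\bar\zeta_{ia},\bar f_m\rangle$. If $s_m\le\frac12$, then $1-s_m\ge\|\bar f_m\|^2$. By Bessel's inequality, these lines together contribute at most $\sum_{i,a}\|\bar\zeta_{ia}\|^2$.
- At most $2\chi$ lines have $s_m>\frac12$. Each contributes at most $\kappa$, by the bound on the Gram matrix.

Adding the three contributions proves the claim. ∎

The next estimate uses a covering argument; related bounds on the density of entropic plans appear in [24]. Particles outside the covered region are paid for by $\mathcal D$, so no assumption on the configuration is needed.

**Lemma 6.** *With $K=1+\kappa$, every configuration satisfies*
$$\mathcal E_0+\mathcal E_1\le\tfrac14N\mathcal D+11K\ell\,\Gamma.$$

*Proof.* Let $s^2=20K\ell$. Call $i$ *near* if $|x_i|\le4Ks$, and *far* otherwise. By (3) and (9), a far index satisfies
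$$|w_i|\ge|(I-R)x_i|-|x_i-T_i^0|\ge2s-2\sqrt\ell\ge s.$$
By Lemma 3, there are at most $N\mathcal D/s^2$ far indices. Since $P_{ii}\le1$ and $p_i\le1$, each contributes at most $5\ell+2\kappa(d+1)\le5K\ell$ to the two bounds of Lemma 5 combined. Their total contribution is at most $N\mathcal D/4$.

Cover the ball of radius $4Ks$ by balls of radius $h=\sqrt{d/(4K)}$. The standard volume bound gives a cover with at most
$$(1+8Ks/h)^d\le\big(73K^2\sqrt{\ell/d}\big)^d\le e^{-d}\Gamma$$
balls. Consider one of them, with center $z$, and let $\mathcal B$ index the particles in it. Since $\|P\|\le1$,
$$e^{-2h^2}\Big(\sum_{i\in\mathcal B}\alpha_i^2\Big)^2\le\sum_{i,j\in\mathcal B}\alpha_i\alpha_jP_{ij}\le\sum_{i\in\mathcal B}\alpha_i^2.$$
As $P_{ii}=\alpha_i^2$, this gives $\sum_{i\in\mathcal B}P_{ii}\le e^{2h^2}\le e^d$.

For $i\in\mathcal B$, convexity of $\Lambda$ gives
$$Np_i(y)=q_{x_i}(y)\le q_z(y)\,e^{h|y-\nabla\Lambda(z)|}\le q_z(y)\,e^{\kappa h^2+|y-\nabla\Lambda(z)|^2/(4\kappa)}.$$
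By (8), the right side has $\nu$-integral at most $e^{d/4}2^{d/2}\le e^d$. Using $\sum_ip_i=1$ and summing over the cover, we obtain
$$\sum_{i\text{ near}}P_{ii}\le\Gamma,\qquad N\sum_{i\text{ near}}\int p_i^2\,d\nu\le\Gamma.$$

Finally, the inequality $t\le\ell+e^{t-\ell}$ gives
$$|y-T_i^1|^2+\kappa\le5\kappa\ell+4\kappa e^{-\ell}e^{|y-T_i^1|^2/(4\kappa)}.$$
For the last term, use $p_i^2\le p_i$, (8), and $N2^{d/2}\le e^\ell$. The near indices thus contribute at most $5\ell\Gamma+10\kappa\ell\Gamma+8\kappa\le11K\ell\Gamma$. ∎

**Proposition 2.** *Let $\delta_N=11(1+\kappa)\ell\Gamma/N$. For every $x\in(\mathbb R^d)^N$,*
$$\mathcal Q(x)\ge\frac{F(\mu_x)}{5\theta}-5\|v(x)\|_N^2-\delta_N.$$

*Proof.* By Lemma 3, $2\langle v,w\rangle_N\le4\|v\|_N^2+\mathcal D/4$. Lemmas 4 and 6 therefore give
$$\mathcal Q\ge\frac{\mathcal D}r-\frac{\mathcal D}2+\mathcal U-5\|v\|_N^2-\delta_N\ge\frac{\mathcal D}{2r}+\mathcal U-5\|v\|_N^2-\delta_N.$$
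By Proposition 1 and (3), $\mathcal D/(2r)+\mathcal U\ge F/(5r)\ge F/(5\theta)$. ∎

## 8 Convergence rates

We now prove Theorems 4, 5 and 6, and then obtain Theorem 2 as a limit. Note that $5\theta\epsilon\delta_N\le\Delta_N$.

*Proof* (**of Theorem 4**). Let $H_t=\frac1N\mathrm{KL}(\operatorname{law}x(t)\,\|\,\nu^{\otimes N})$, so that $H_0=\mathrm{KL}(\mu_0\|\nu)$. Finite relative entropy implies $m_2(\mu_0)<\infty$. The field $v$ is smooth and globally Lipschitz. Hence its flow maps are diffeomorphisms, second moments are locally bounded in time, and $\mathcal Q$ has at most quadratic growth. Liouville's formula gives
$$H_t=H_0-\int_0^t\mathbb E\,\mathcal Q(x(s))\,ds.$$

Put $\bar F_t=\mathbb EF(\mu_{x(t)})\ge0$. By (10), $\bar F_t$ is nonincreasing and $\int_0^t\mathbb E\|v\|_N^2ds\le\bar F_0$. Proposition 2 then yields
$$0\le H_t\le H_0-\frac{t\bar F_t}{5\theta}+5\bar F_0+t\delta_N.$$
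Rearranging and multiplying by $\epsilon$ proves the theorem. ∎

*Proof* (**of Theorem 5**). Let $H_n$ and $\bar F_n$ denote the same quantities at step $n$. By Lemma 2, the Jacobian $Dv$ is symmetric with norm at most $L$. Since $\eta L\le\frac12$, the update is a diffeomorphism, and
$$\bar F_{n+1}\le\bar F_n-\tfrac34\eta\,\mathbb E\|v(x^n)\|_N^2.\tag{18}$$

The inequality $\log(1+s)\ge s-s^2$ for $|s|\le\frac12$ gives
$$\log\det(I+\eta Dv)\ge\eta\operatorname{div}v-\eta^2NdL^2.$$
The second condition on $\eta$ says that $\frac\eta2\Sigma^{-1}\preceq I$. By the change of variables formula and Proposition 2,
$$H_{n+1}-H_n\le\eta\,\mathbb E\big[-\mathcal Q+\|v\|_N^2\big]+\eta^2dL^2\le\eta\Big[-\frac{\bar F_n}{5\theta}+6\,\mathbb E\|v\|_N^2+\delta_N+\eta dL^2\Big].$$
Adding eight times (18) cancels the velocity terms. Sum over the first $n$ steps, and use $H_n\ge0$, $\bar F_n\ge0$ and the monotonicity of $\bar F_n$. ∎

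*Proof* (**of Theorem 6**). At such a point $v=0$ and $\operatorname{div}v\le0$, so $\mathcal Q\le0$. Proposition 2 gives $F\le5\theta\delta_N$. ∎

*Proof* (**of Theorem 2**). First let $\mathcal H=\mathbb R^d$, and draw $N$ independent particles from $\mu_0$. Then $\mathbb EW_2^2(\mu_{x(0)},\mu_0)\to0$ as $N\to\infty$. By Theorem 1, the same holds at each fixed time $t$. Lemma 9 and Cauchy–Schwarz give $\bar F_0\to F(\mu_0)$ and $\bar F_t\to F(\mu_t)$. Since $\Delta_N\to0$, the claim follows from Theorem 4.

For general $\mathcal H$, let $\mu_0^d$ be the projection of $\mu_0$ onto $\mathcal H_d$, and let $\mu_t^d$ be its flow. By construction, this is also the flow in $\mathcal H_d$ with target $\nu_d$. Projection does not increase relative entropy, so
$$F_d(\mu_t^d)\le\frac{5\theta}t\big[\mathrm{KL}(\mu_0\|\nu)+5F_d(\mu_0^d)\big].$$
As $d\to\infty$, we have $\mu_0^d\to\mu_0$ and $\nu_d\to\nu$ in $W_2$. Theorem 1 gives $\mu_t^d\to\mu_t$. By (11) and Lemma 9, the inequality passes to the limit. ∎

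## 9 Optimality of the rate

In this section $\mathcal H=\mathbb R$, so that $\nu=\mathcal N(0,\kappa)$ after normalization.

*Proof* (**of Theorem 3**). (i) Since $-\log(1-r^2)\le r^2/(1-r^2)=r\kappa$, the stationary measure $\delta_0$ satisfies
$$F(\delta_0)=\int u_*d\nu=\tfrac12r\kappa+\tfrac14\log(1-r^2)\ge\tfrac14r\kappa.$$
Given $t$, take $\mu_0=\mathcal N(0,e^{-4\kappa t})$. Theorem 1 gives $W_2(\mu_t,\delta_0)\le e^{-\kappa t}$. As $t\to\infty$, both $F(\mu_0)$ and $F(\mu_t)$ tend to $F(\delta_0)$, while $\mathrm{KL}(\mu_0\|\nu)=2\kappa t+O(1)$. The ratio in the theorem therefore tends to $F(\delta_0)/(2\kappa)\ge r/8\ge\theta/16$.

(ii) We show that $\mu=\mu_0^\omega$ has exponentially small loss, although the flow must travel a distance of order $1/\omega$.

Let $\delta=e^{-r\omega^2/2}$. By symmetry of the Gaussian plan, $\mu k$ has density $1+\frac\delta2\sin(r\omega y)$ with respect to $\nu$. The Donsker–Varadhan inequality bounds the first term of (4):
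$$A\le\tfrac12\log\iint e^{xy-u_*(x)-u_*(y)}d\mu(x)\,d\mu(y)\le\tfrac12\log(1+\delta/2).$$

For the second term, let $\nu'=(1-\frac12\sin(r\omega y))\nu$. Then $(\pi^*_\mu+\delta\,\mu\otimes\nu')/(1+\delta)$ is a coupling of $\mu$ and $\nu$. By convexity of relative entropy,
$$B\le\delta\,\mathrm{KL}(\mu\otimes\nu'\|\pi_\mu^*).$$
The last relative entropy is bounded uniformly in $\omega$, because $\mu,\nu'\le\frac32\nu$ and $u_*$ is quadratic. Hence $F(\mu_0^\omega)\le c_\kappa e^{-r\omega^2/2}$, with $c_\kappa$ depending only on $\kappa$.

Suppose that $\sup_\omega F(\mu_t^\omega)\le\beta/(t\log^3t)$ for all large $t$. Take $\omega$ large and put $\tau=e^{r\omega^2/4}$. Apply (12) on $[0,\tau]$ and on each interval $[2^j\tau,2^{j+1}\tau]$. Comparing the resulting sum with an integral gives, as $\omega\to\infty$,
$$\sup_tW_2(\mu_0^\omega,\mu_t^\omega)\le\sqrt{c_\kappa}\,e^{-r\omega^2/8}+\sum_{j\ge0}\frac{\sqrt\beta}{(\log\tau+j\log2)^{3/2}}\le\frac1\omega\Big(\frac{4\sqrt{\beta/r}}{\log2}+o(1)\Big).\tag{19}$$

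Next, apply Pinsker's inequality and the lower bound in Proposition 1 to the test function $\sin(\omega y/r)$. This gives
$$\Big|\int\sin(\omega x)\,d\mu'(x)\Big|\le e^{\omega^2/(2r)}\sqrt{2F(\mu')}$$
for empirical $\mu'$, and hence for all $\mu'\in\mathcal P_2(\mathbb R)$ by continuity. Thus $\int\sin(\omega x)\,d\mu_t^\omega\to0$ as $t\to\infty$.

At $t=0$ this integral equals $\frac14+o(1)$. Since $\sin(\omega x)$ is $\omega$-Lipschitz, the left side of (19) is at least $(\frac14+o(1))/\omega$. Letting $\omega\to\infty$ gives
$$\beta\ge\frac{r(\log2)^2}{256}\ge\frac{\theta}{1200}.$$
Multiplying by $\epsilon$ completes the proof. ∎

## 10 Miscellaneous Technical Results

The following classical inequalities were used above.

**Lemma 7.** *Let $\gamma=\mathcal N(m,V)$ on $\mathbb R^d$ with $V\succ0$. Let $\lambda=f\gamma\in\mathcal P_2(\mathbb R^d)$, with $f$ smooth and positive.*

*(i) (Talagrand [25], Gross [12].)*
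$$\min_{\pi\in\Pi(\lambda,\gamma)}\int|V^{-1/2}(z-z')|^2d\pi\le2\,\mathrm{KL}(\lambda\|\gamma)\le\int|V^{1/2}\nabla\log f|^2d\lambda.$$

*(ii) (Otto–Villani [23].)* $\mathrm{KL}(\lambda\|\gamma)\le W_2(\lambda,\gamma)\big(\int|\nabla\log f|^2d\lambda\big)^{1/2}$.

*(iii) (Brascamp–Lieb [4].) If $\log f$ is concave, then $\operatorname{Cov}(\lambda)\preceq V$.*

**Lemma 8.** *Let $s>0$. If a random vector $\xi\in\mathbb R^d$ satisfies $\mathbb Ee^{\langle z,\xi\rangle}\le e^{s|z|^2/2}$ for all $z$, then $\mathbb Ee^{|\xi|^2/(4s)}\le2^{d/2}$.*

*Proof.* Integrate the hypothesis over $z\sim\mathcal N(0,I/(2s))$. ∎

**Lemma 9.** *For $\mu,\mu',\lambda\in\mathcal P_2(\mathcal H)$,*
$$|\Phi(\mu,\lambda)-\Phi(\mu',\lambda)|\le m_2(\lambda)^{1/2}\,W_2(\mu,\mu').$$

*Proof.* We use the gluing argument of [8]. Given a coupling $(X,Y)$ of $\mu$ and $\lambda$, let $\tilde X\sim\mu'$ be optimally coupled to $X$ and conditionally independent of $Y$ given $X$. Replacing $X$ by $\tilde X$ does not increase the mutual information with $Y$. It changes $\mathbb E\langle X,Y\rangle$ by at most $m_2(\lambda)^{1/2}W_2(\mu,\mu')$. Take the supremum over couplings, and then exchange $\mu$ and $\mu'$. ∎
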